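# On the Quantum Limits of Classical Causal Models with Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The inequality constraints of causal models with latent variables are usually regarded as relatives of Bell's inequality, which quantum theory violates. This paper shows that quantum theory can itself be the constraint. For an ordinary trial with $k$ instruments and a baseline covariate, we bound a table of variance components, whether the variables are discrete or continuous. The probability tables that arise in this way are exactly the $k$-party quantum correlations, so every Tsirelson bound is a sharp constraint of a classical causal model. Of two explicit families of distributions with the same means and covariances, the discrete family is limited precisely by Bell's inequalities and the normal family, up to boundary points, precisely by Tsirelson's. As a consequence, every sound computable test of a six-variable model misses densities that are almost singular to everything the model can generate.

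Key words: causal modeling, instrumental variables, inequality constraints, quantum correlations.

## 1 INTRODUCTION

A causal diagram with latent variables can be refuted by data that satisfy every independence it displays. Pearl [1995] demonstrated this with the instrumental inequality and added two observations. The first was that the inequality is a close relative of Bell's [1964]. The second was that it loses its force when the treatment is continuous, since an instrument can then change the treatment of every unit while leaving its distribution intact. Bonet [2001] pursued the second observation, and Gunsilius [2021] confirmed Pearl's conjecture that no constraint survives in that model.

This leaves two questions. Which sharp limits can instruments impose when treatments may take any number of values? And how far does the kinship with Bell's inequality go? We shall see that, in the model of Figure 1, the two questions have one answer.

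```
Z1 ---> X1 ---> Y <--- X2 <--- Z2
        ^       ^       ^
        |       |       |
        U1      U0      U2
        |       |       |
        |       v       |
        +-----> W <-----+
```

Figure 1: *A trial with instruments $Z_1,Z_2$, treatments $X_1,X_2$, an outcome $Y$, and a baseline covariate $W$. The $U$'s are latent and independent.*

The model is a familiar one. Each subject receives two randomized encouragements, and independent factors govern the two treatments taken and the response to them. A covariate recorded before randomization may reflect all these factors in any way. Without $Y$, the diagram is known in physics as the classical bilocal network [Branciard et al. 2010].

Much is known about such models when each observed variable has a fixed finite number of values. Compatibility with the data is then decidable [Geiger & Meek 1999, Rosset et al. 2018], and the inflation hierarchy eventually detects every violation [Wolfe et al. 2019, Navascués & Wolfe 2020]. Constraints that do not depend on the number of values are scarcer. Their main sources have been entropies [Chaves et al. 2014] and covariance matrices [Kela et al. 2020].

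Quantum theory has entered this literature as a rival explanation. One replaces a latent variable by an entangled state and asks which inequalities fail [Chaves et al. 2018, Van Himbeeck et al. 2019]. The closest results we know in the opposite direction describe quantum correlations by inner products or normal variables. They capture a projection of the quantum set [Tsirelson 1980] or a strictly larger set [Navascués & Wunderlich 2010].

This paper obtains the quantum set exactly, for any numbers of parties, settings and outcomes, from the classical assumptions of Figure 1 and its extension to $k$ treatments. Section 2 proves the inequality and its converse, and Section 3 draws tests from it. Section 4 shows how the passage from a discrete to a normal outcome turns Bell's bounds into Tsirelson's. Section 5 derives a limit on all computable tests.

Several tools are borrowed. Representing random mechanisms by operators goes back to Koopman [1931], and we use the standard theory of Gaussian Hilbert spaces [Janson 1997]. Classical waves are known to imitate entangled states [Spreeuw 1998]; here we prove in addition that the causal diagram permits nothing more. Hiding an instrument behind a random group element is Lauritzen's device in [Pearl 1995], extended in [Evans 2021]. Our sign vectors are those of the long code [Håstad 2001].

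## 2 THE VARIANCE INEQUALITY

All variables take values in standard Borel spaces and all functions are measurable.

**Definition 1** (factorial process) *A distribution of $Z=(Z_1,\dots,Z_k)$, $X=(X_1,\dots,X_k)$, $Y$ and a real variable $W$ is* compatible *if it can be generated by*

$$x_i=g_i(z_i,u_i),\qquad y=h(x,u_0),\qquad w=f(u_0,u_1,\dots,u_k) \tag{1}$$

*where the functions are arbitrary and $Z_1,\dots,Z_k,U_0,\dots,U_k$ are mutually independent.*

We write $U=(U_0,\dots,U_k)$. Private noise in $Y$ or $W$ can be included in $U_0$.

The covariate is independent of the instruments, but it may become dependent on them within strata of the treatments and the outcome. We measure this dependence by an analysis of variance. Let $S_i$ be a finite-valued function of $Z_i$, called the *setting*, and let $A$ be a finite set. Settings of probability zero are ignored.

**Definition 2** (variance table) *Bounded functions $\alpha_{i,b}(Z_i,X_i)$, $b\in A$, are* contrasts *for the $i$th instrument if the matrix*

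$$\big(E[\alpha_{i,b}\,\alpha_{i,b'}\mid X_i,S_i]\big)_{b,b'\in A} \tag{2}$$

*is almost surely at most the identity, in the positive semidefinite order. For $a\in A^k$, put $\alpha_a=\prod_i\alpha_{i,a_i}$. If $0<E[W^2]<\infty$, the* variance table *is*

$$D(a|s)=\frac{E[m_a^2\mid S=s]}{E[W^2]},\qquad m_a=E[W\alpha_a\mid X,Y,S]. \tag{3}$$

The table is determined by the observed distribution and the chosen contrasts. When (2) is the identity, $m_a$ is the within-stratum regression coefficient of $W$ on $\alpha_a$, and $D(a|s)$ is the share of the mean square of $W$ due to that term.

**Definition 3** (quantum table) *A conditional probability table $p(a|s)$ belongs to $C_{qs}$ if*

$$p(a|s)=\langle\psi,\Pi^s_a\psi\rangle,\qquad \Pi^s_a=\Pi^{s_1}_{1,a_1}\otimes\cdots\otimes\Pi^{s_k}_{k,a_k} \tag{4}$$

*where $\psi$ is a unit vector in a tensor product $H_1\otimes\cdots\otimes H_k$ of separable complex Hilbert spaces, and the $\Pi^{s_i}_{i,b}$ are positive operators on $H_i$ with $\sum_b\Pi^{s_i}_{i,b}=I$. It belongs to $C_q$ if the spaces can be chosen finite-dimensional.*

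These are the statistics of $k$ separated observers who measure a shared quantum state. The two sets have the same closure, denoted $C_{qa}$ [Scholz & Werner 2008]. By Naimark's dilation theorem we may assume, in either set, that the operators of each setting are mutually orthogonal projections.

A table is *local* if it is a mixture of deterministic rules $a_i=\lambda_i(s_i)$. Linear bounds on local tables are Bell inequalities, and linear bounds on quantum tables are Tsirelson bounds.

**Theorem 1** *For every compatible distribution and every choice of settings and contrasts, there is a table $p\in C_{qs}$ such that*

$$D(a|s)\le p(a|s)\quad\text{for all } a,s. \tag{5}$$

We prove this through a lemma that will be needed again.

**Lemma 1** *Consider a process (1) with $E[W^2]<\infty$ and bounded functions $\alpha_{i,b}(Z_i,X_i)$. Suppose there are probability measures $\mu_i^{s_i}$ such that, for all bounded functions $\phi_b$,*

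$$E\Big[\Big(\sum_b\alpha_{i,b}\,\phi_b(X_i)\Big)^2\;\Big|\;S_i=s_i\Big]\le\sum_b\int\phi_b^2\,d\mu_i^{s_i}. \tag{6}$$

*Let $\|\cdot\|_s$ be the $L^2$ norm of $P_{U_0}\otimes\mu_1^{s_1}\otimes\cdots\otimes\mu_k^{s_k}$. Then there is one table $p\in C_{qs}$ such that, for all $a$, $s$ and all $\xi$ with $\|\xi\|_s<\infty$,*

$$E[W\alpha_a\,\xi(U_0,X)\mid S=s]^2\le p(a|s)\,E[W^2]\,\|\xi\|_s^2. \tag{7}$$

**Proof** Let $H_i$ be the space of square-integrable functions of $U_i$, for $i=0,\dots,k$. Conditioning on settings does not change these spaces.

Taking a single nonzero $\phi_b$ in (6) shows that the measure

$$\nu^{s_i}_{i,b}(\Gamma)=E[\alpha_{i,b}^2\,1_\Gamma(X_i)\mid S_i=s_i]$$

is at most $\mu_i^{s_i}$. Hence $\alpha_{i,b}\,\phi(X_i)$ is well defined for $\phi\in L^2(\mu_i^{s_i})$, and (6) extends to such functions by continuity. Define operators from $L^2(\mu_i^{s_i})$ to $H_i$ by

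$$K^{s_i}_{i,b}\,\phi=E[\alpha_{i,b}\,\phi(X_i)\mid U_i,\,S_i=s_i].$$

Conditional expectation is a contraction, so by (6) the map $(\phi_b)_b\mapsto\sum_bK^{s_i}_{i,b}\phi_b$ has norm at most one. So does its adjoint, which means that

$$\sum_b K^{s_i}_{i,b}\,(K^{s_i}_{i,b})^*\le I. \tag{8}$$

Let $\Pi^{s_i}_{i,b}$ be the terms of this sum, with the deficit added to one of them so that they sum to $I$.

Put $K^s_a=I\otimes K^{s_1}_{1,a_1}\otimes\cdots\otimes K^{s_k}_{k,a_k}$, where the first factor acts on $H_0$. Given $S=s$, the variable $U_0$ and the pairs $(Z_i,U_i)$ are independent. Therefore

$$E[\alpha_a\,\xi(U_0,X)\mid U,\,S=s]=K^s_a\,\xi \tag{9}$$

whenever $\xi$ is a product of functions of the single variables. Both sides are linear contractions in $\xi$. For the left side, this holds because $E[\alpha_a^2\xi^2\mid S=s]$ is the integral of $\xi^2$ against $P_{U_0}\otimes\bigotimes_i\nu^{s_i}_{i,a_i}$. Products span a dense subspace, so (9) holds for all $\xi$.

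The function $f$ of Eq. (1) is a vector of $H_0\otimes\cdots\otimes H_k$ with $\|f\|^2=E[W^2]$, and we may assume it is nonzero. By (9),

$$E[W\alpha_a\xi\mid S=s]^2=\langle f,K^s_a\xi\rangle^2\le\langle f,K^s_a(K^s_a)^*f\rangle\,\|\xi\|_s^2.$$

A tensor product of positive operators increases with each factor, so $K^s_a(K^s_a)^*\le I\otimes\Pi^s_a$. Take $\psi=f/\|f\|$, join $H_0$ to $H_1$, and complexify the spaces. The resulting table (4) satisfies (7). □

**Proof of Theorem 1** Let $\mu_i^{s_i}$ be the distribution of $X_i$ given $S_i=s_i$. Then (6) follows from (2), and $\|\xi\|_s^2=E[\xi^2\mid S=s]$. Since $Y=h(X,U_0)$, for fixed $s$ the coefficient $m_a$ is a square-integrable function of $(U_0,X)$. With $\xi=m_a$, Eq. (7) reads

$$E[m_a^2\mid s]^2\le p(a|s)\,E[W^2]\,E[m_a^2\mid s],$$

which gives (5). □

We call (5) the *variance inequality*. Its form resembles that of Pearl's inequality, which says that $P(x,y|z)\le q(y|x)$ for some conditional distribution $q$. We now show that the Hilbert spaces in the proof lose nothing.

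**Definition 4** (standard design) *In the* standard design *the pairs $(Z_i,X_i)$ are independent, with*

$$Z_i=(S_i,\varepsilon_i),\qquad X_i=S_i+T_i,$$

*where $S_i$, $\varepsilon_i$ and $T_i$ are independent and uniform on $\{1,\dots,m\}$, $\{-1,1\}^A$ and $[0,1)$, respectively. Its contrasts are the signs $\varepsilon_{i,b}$.*

The products $\varepsilon_a=\prod_i\varepsilon_{i,a_i}$ are orthonormal. To generate this design it suffices to find functions $N_i$ of $(Z_i,U_i)$ that are independent of $Z_i$ and have atomless distributions. By the isomorphism theorem for standard probability spaces, $N_i$ can then be recoded as $T_i$, invertibly outside a null set.

**Theorem 2** *A conditional probability table is the variance table of a compatible distribution if and only if it belongs to $C_{qs}$. Every such table arises under the standard design, with $Y$ constant.*

**Proof** If $D\le p$ and both tables sum to one for each $s$, then $D=p$. Necessity thus follows from Theorem 1.

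Conversely, let $p$ be given by (4) with projections, and choose an orthonormal basis $(e_j)$ in each $H_i$. Let $U_i=(U_{ij})_j$ consist of independent standard complex normal variables. For $v=\sum_jv_je_j$, write $U_i(v)=\sum_jv_jU_{ij}$. For $v$ in the tensor product, define

$$F_U(v)=\sum_{j_1,\dots,j_k}v_{j_1\dots j_k}\,U_{1j_1}\cdots U_{kj_k}.$$

The series converge in $L^2$, and we fix measurable versions of their sums. The map $F_U$ is a linear isometry, and $E[F_U(v)^2]=0$ by circular symmetry. Hence $\sqrt2\,\mathrm{Re}\,F_U(v)$ has mean square $\|v\|^2$.

To each value of $Z_i$ attach the unitary operator

$$O_i=\sum_b\varepsilon_{i,b}\,\Pi^{S_i}_{i,b},\qquad\text{so that}\qquad O_i^2=I,\qquad O=\bigotimes_iO_i=\sum_a\varepsilon_a\Pi^S_a. \tag{10}$$

Set

$$N_i=\big(U_i(O_ie_j)\big)_j,\qquad W=\sqrt2\,\mathrm{Re}\,F_U(\psi).$$

For every value of $Z_i$ the vectors $O_ie_j$ are orthonormal, so $N_i$ has the same distribution as $U_i$. We have therefore generated the standard design by a process (1).

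For fixed $z$, the identity $F_N(v)=F_U(Ov)$ holds for basis vectors by definition, and for every $v$ by linearity and continuity. Since $O^2=I$, we get $F_U(\psi)=F_N(O\psi)$, that is,

$$W=\sum_a\varepsilon_a\,\sqrt2\,\mathrm{Re}\,F_N(\Pi^S_a\psi)\quad\text{almost surely}.$$

The signs are independent of $(X,S)$, so $m_a$ is the coefficient of $\varepsilon_a$ in this sum. Its mean square given $S=s$ is $\|\Pi_a^s\psi\|^2=p(a|s)$, and $E[W^2]=1$. □

## 3 TESTS, EXAMPLES, AND INTERPRETATIONS

Any linear expression in a probability table can be given nonnegative weights by adding a constant. The following corollary therefore covers every Tsirelson bound.

**Corollary 1** *For any weights $c(a|s)\ge0$, every compatible distribution satisfies*

$$\sum_{a,s}c(a|s)\,D(a|s)\le\sup_{p\in C_q}\sum_{a,s}c(a|s)\,p(a|s). \tag{11}$$

*The constant cannot be lowered, even if $Y$ is omitted and all observed variables are required to be finite-valued.*

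**Proof** Theorem 1 gives the inequality, and Theorem 2 gives its sharpness. For the finite-valued case, use the process of Theorem 2 and replace each $T_i$ by its first $t$ binary digits. The result is still a process (1), and the signs are still contrasts. Each $m_a$ is replaced by its conditional expectation given $S$ and those digits, which converges to $m_a$ in $L^2$ as $t\to\infty$. Finally, approximate $W$ in $L^2$ by a finite-valued function of $W$. The table (3) is continuous under this approximation. □

The right side of (11) can be bounded from above by the semidefinite programs of Navascués et al. [2008]. These programs thus become tests of a classical causal model, and their size does not depend on the number of treatment values.

Contrasts are easy to find in any data. If $\beta(Z_i)$ is a bounded vector and $M=E[\beta\beta^{\top}\mid X_i,S_i]$, the components of $(M+\delta I)^{-1/2}\beta$ qualify for every $\delta>0$. When $Y$ is omitted, continuous treatments may first be grouped into bins, since grouping preserves Eq. (1).

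For the simplest test, let $k=2$ and let $Z_i$ consist of a setting $S_i\in\{0,1\}$ and one fair sign $\varepsilon_i$ that is independent of $(X_i,S_i)$. Use the contrasts $\alpha_{i,0}=1$ and $\alpha_{i,1}=\varepsilon_i$. Tsirelson's [1980] bound for the expression of Clauser et al. [1969] gives

$$\frac14\sum_{s}\ \sum_{a_1\oplus a_2=s_1s_2}D(a|s)\le\cos^2\frac\pi8\approx0.854 \tag{12}$$

where $\oplus$ is addition modulo 2. Bell's bound for the same expression is $3/4$.

**Example 1** Let $U_1$ and $U_2$ be uniform on the multiples of $\pi/4$, taken modulo $2\pi$, and let

$$X_i=\varepsilon_i\,(U_i-S_i\pi/4),\qquad W=\sqrt2\cos(U_1+U_2-\pi/8).$$

Each $X_i$ is uniform on eight values and independent of $Z_i$. Writing $\Delta=(S_1+S_2)\pi/4-\pi/8$, we have $W=\sqrt2\cos(\Delta+\varepsilon_1X_1+\varepsilon_2X_2)$, and so

$$\begin{aligned}W/\sqrt2={}&\cos\Delta\,(\cos X_1\cos X_2-\varepsilon_1\varepsilon_2\sin X_1\sin X_2)\\&-\sin\Delta\,(\varepsilon_1\sin X_1\cos X_2+\varepsilon_2\cos X_1\sin X_2).\end{aligned}$$

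Thus $D(00|s)=D(11|s)=\frac12\cos^2\Delta$ and $D(01|s)=D(10|s)=\frac12\sin^2\Delta$. This is the table of a maximally entangled pair of photons, and it attains (12).

**Example 2** Let $X_1$ and $X_2$ be independent fair signs, independent of $Z$. Let $W=X_1X_2\varepsilon_1$ when $S_1=S_2=1$, and $W=X_1X_2\varepsilon_1\varepsilon_2$ otherwise. Any two of $X_1,X_2,W$ are independent of each other and jointly independent of $Z$, so the independencies of the diagram without $Y$ hold. Yet the left side of (12) equals 1, and the model is refuted.

**Remark** The proof of Theorem 1 supplies a dictionary. The covariate plays the part of the quantum state, and the mechanisms $g_i$ play the part of measurements. Independence of the latent variables becomes the tensor product, and the decomposition of a sum of squares becomes Born's rule. There is no conflict with Bell's theorem, because the index $a$ labels a term in a regression and is not an event observed in either arm.

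## 4 THE QUANTUM CONTINUUM

Theorem 2 concerns a summary of the data. We now attach entire distributions to a table $p$, with no reference to Hilbert spaces. Take the standard design, draw a vector $Y=(Y_a)_{a\in A^k}$ whose distribution given $(Z,X)$ depends only on $S$, and put

$$W=\sum_a\varepsilon_aY_a. \tag{13}$$

We consider two choices for $Y$.

1. In $P_p^{\rm disc}$, an index $J$ is drawn from $p(\cdot|S)$. The coordinate $Y_J$ is a fair sign and the other coordinates are zero.
2. In $P_p^{\rm norm}$, the coordinates $Y_a$ are independent normal variables with mean zero and variances $p(a|S)$.

The two distributions give $(Y,W)$ the same conditional means and covariances. In both, $Y$ is independent of $Z$ given $X$, and $W$ is independent of $(Z,X)$. Both therefore satisfy the independencies of the diagram, whatever $p$ may be.

Call a distribution *approximable* if it is a weak limit of compatible distributions that share its marginal on $(Z,X)$.

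**Theorem 3** *Let $p$ be any conditional probability table.*

*(a) $P_p^{\rm disc}$ is compatible if and only if $p$ is local.*

*(b) $P_p^{\rm norm}$ is compatible if $p\in C_q$, and only if $p\in C_{qs}$.*

*(c) $P_p^{\rm norm}$ is approximable if and only if $p\in C_{qa}$.*

**Proof** (a) Suppose a process (1) generates $P_p^{\rm disc}$. Let $U_{-i}$ and $Z_{-i}$ denote $U$ and $Z$ with the $i$th entry removed, and put

$$M_{i,b}=E[W\varepsilon_{i,b}\mid X_i,U_{-i}].$$

Since $Z_{-i}$ is independent of $(Z_i,U)$, adding it to the conditioning leaves $M_{i,b}$ unchanged. The enlarged conditioning determines $X$, $Y$ and the $\varepsilon_j$ with $j\ne i$, and it leaves $\varepsilon_i$ uniform. By (13),

$$M_{i,b}=1\{J_i=b\}\;Y_J\prod_{j\ne i}\varepsilon_{j,J_j}.$$

Thus $1\{J_i=b\}=M_{i,b}^2$ is almost surely a function of $(Z_i,U)$. Each $J_i$ is therefore determined by $S_i$ and the variable $(U,\varepsilon_1,\dots,\varepsilon_k)$, which is independent of $S$. Hence $p$ is local.

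Conversely, let $p$ be a mixture of deterministic rules. Let $U_0$ consist of a rule $\Lambda$ drawn from the mixture and an independent fair sign $\theta$. Let $U_i$ contain an independent fair sign $U_{i,\lambda}$ for each rule $\lambda$. Put $N_{i,\lambda}=U_{i,\lambda}\,\varepsilon_{i,\lambda_i(S_i)}$, and append a private uniform variable to $N_i$ to make it atomless. Then $N_i$ is independent of $Z_i$, and the equations

$$J_i=\Lambda_i(S_i),\qquad Y_J=\theta\prod_iN_{i,\Lambda},\qquad W=\theta\prod_iU_{i,\Lambda}$$

generate $P_p^{\rm disc}$.

(b) Under $P_p^{\rm norm}$ we have $m_a=Y_a$ and $D=p$, so necessity follows from Theorem 2.

For sufficiency, take a finite-dimensional representation (4) with projections. Let $U_i$ be Haar-distributed on the unitary group of $H_i$, and let $U_0$ be a standard complex normal vector in $H_1\otimes\cdots\otimes H_k$. With $O_i$ as in (10), put $N_i=U_iO_i$ and

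$$W=\sqrt2\,\mathrm{Re}\,\big\langle U_0,(\textstyle\bigotimes_iU_i)\psi\big\rangle,\qquad Y_a=\sqrt2\,\mathrm{Re}\,\big\langle U_0,(\textstyle\bigotimes_iN_i)\Pi^S_a\psi\big\rangle.$$

By invariance of Haar measure, $N_i$ is independent of $Z_i$, so we obtain the standard design. The vector $Y$ is a function of $(X,U_0)$, as Eq. (1) requires.

Given $(Z,X)$, the vectors $(\bigotimes_iN_i)\Pi^S_a\psi$ are orthogonal and have squared norms $p(a|S)$. The $Y_a$ are therefore independent normal variables with the required variances. Finally, $\bigotimes_iU_i=(\bigotimes_iN_i)O$, and (10) gives (13).

(c) If $p_n\to p$ with $p_n\in C_q$, then the compatible distributions $P^{\rm norm}_{p_n}$ converge weakly to $P^{\rm norm}_p$.

Conversely, let compatible distributions $Q_n$ with the standard design converge weakly to $P_p^{\rm norm}$. Let $\tau$ clip its argument to $[-t,t]$. Apply Lemma 1 to the covariate $\tau(W)$, with the measures used in Theorem 1. This gives tables $p_n\in C_{qs}$ such that

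$$E_{Q_n}[\tau(W)\,\varepsilon_a\,\tau(Y_a)\mid s]^2\le p_n(a|s)\,E_{Q_n}[\tau(W)^2]\,E_{Q_n}[\tau(Y_a)^2\mid s].$$

Let $n\to\infty$ and then $t\to\infty$, passing each time to a convergent subsequence in the compact set $C_{qa}$. We obtain $p'\in C_{qa}$ with $p(a|s)^2\le p'(a|s)\,p(a|s)$. Hence $p\le p'$, and so $p=p'$. □

**Observation** If $U_0$ may also enter the treatment equations, both distributions can be generated for every $p$. Let $T_i$ be a numerical code for $\varepsilon_i$ plus a uniform key taken from $U_0$, modulo 1. This is the one-to-one generator of [Pearl 1995]. Take $W$ from $U_0$ as well. The outcome equation can then recover $Z$ and $W$ and draw $Y$ from its conditional distribution. The bounds of Theorem 3 thus detect confounding that leaves no trace in the independencies.

The number of treatment values also matters.

**Corollary 2** *If all treatments are finite-valued, the table $p$ in Theorem 1 can be chosen in $C_q$. For $k=2$ and suitable numbers of settings and contrasts, some variance table arises from continuous treatments and from no finite-valued ones. Moreover, the set of variance tables of compatible distributions need not be closed.*

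**Proof** With finite-valued treatments, the ranges of the operators $K^{s_i}_{i,b}$ span a finite-dimensional space $H_i'$. Project $f$ onto $H_0\otimes H_1'\otimes\cdots\otimes H_k'$. This leaves every $(K_a^s)^*f$ unchanged and does not increase $\|f\|$. The projected vector involves only a finite-dimensional subspace of $H_0$, so the proof of Lemma 1 yields $p\in C_q$.

The remaining claims follow from Theorem 2, since there are two-party scenarios with $C_q\ne C_{qs}$ [Coladangelo & Stark 2020] and with $C_{qs}\ne C_{qa}$ [Slofstra 2019]. □

## 5 THE UNATTAINABLE TEST

Pearl offered his inequality as a way of discarding grossly inadequate models. One might hope that, even where a complete test is out of reach, some procedure will catch all gross violations. The correspondence above rules this out for Figure 1.

A *histogram* is a density on $\mathbb R^6$ with bounded support and a constant rational value on each unit cube of the integer grid. The *distance* between $P$ and $Q$ is $\sup_\Gamma|P(\Gamma)-Q(\Gamma)|$, so mutually singular distributions are at distance 1.

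**Theorem 4** *Let $k=2$ and $0<\eta<1$. No algorithm rejects every histogram at distance at least $1-\eta$ from all compatible distributions while rejecting no compatible histogram. This holds even if the algorithm may run forever on the inputs it does not reject.*

A *game* consists of a distribution on pairs of settings and a winning condition $V(a|s)\in\{0,1\}$. Its *value* $\omega$ is the supremum of the winning probability over $C_q$, or equivalently over $C_{qs}$. We use two published results.

1. From a Turing machine one can compute a game with $\omega=1$ if the machine halts and $\omega\le1/2$ otherwise [Ji et al. 2020].
2. If the two settings are independent, the game of winning $t$ parallel copies has value at most $(1-(1-\omega)^3)^{c_0t/\log|A|}$, where $|A|\ge2$ and $c_0>0$ is an absolute constant [Jain et al. 2014].

**Proof** Fix integers $L\ge16/\eta$ and $n\ge64L^2/\eta$.

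*Step 1: the game.* Given a machine, take its game, with $m$ settings per party. Declare pairs of probability zero to be automatic wins, and draw the settings uniformly instead. Value 1 is preserved. If the value was at most $1/2$, every strategy loses with probability at least $1/2$ on some remaining pair, so the new value is at most $1-1/(2m^2)$. By parallel repetition we compute a game $V$ with uniform settings whose value is 1 if the machine halts and at most $1/n^2$ otherwise.

*Step 2: a finite list of histograms.* Use the standard design for this game. Let $\mathcal Y$ consist of all functions $\sigma(\varepsilon_1,\varepsilon_2)$ with values $\pm1$, together with the zero function. Write $\hat\sigma_a=E[\sigma(\varepsilon)\varepsilon_a]$, so that $\sum_a\hat\sigma_a^2\le1$ by Bessel's inequality.

For a conditional distribution $r(\sigma|s)$ on $\mathcal Y$, define $R_r$ as follows. Draw $Y$ from $r(\cdot|S)$. Put $W=Y(\varepsilon)$ if $Y\ne0$, and let $W$ be a fair sign otherwise. Under $R_r$, the statistic

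$$G=W\sum_aV(a|S)\,\hat Y_a\,\varepsilon_a$$

satisfies

$$E[G]=E[G^2]=E\sum_aV(a|S)\hat Y_a^2\le1.$$

Call this number the *score* of $r$. Call $r$ a *candidate* if its score is at least $1/2$ and its entries are multiples of $1/(10|\mathcal Y|)$. The candidates form a finite, computable list.

For each candidate take $n$ independent copies of $R_r$, and group the copies of each variable together. Each of the six variables now has a finite label. Each treatment also carries an independent uniform point of $[0,1)^n$, which we recode as a uniform point of $[0,1)$. Give the other four variables independent uniform points too. Number the labels by integers and add to each label its uniform point. The result is a histogram $P_r$, which is compatible whenever $R_r$ is.

*Step 3: if the machine halts, some $P_r$ is compatible.* Choose $p\in C_q$ that loses with probability at most $10^{-4}$. By Theorem 3(b), $P_p^{\rm norm}$ is compatible. Denote its outcome and covariate by $Y^*$ and $W^*$. Replace $W^*$ by its sign, and $Y^*$ by the function

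$$\sigma(\varepsilon)=\mathrm{sign}\sum_a\varepsilon_aY_a^*.$$

Let $\rho(\sigma|s)$ be the resulting conditional distribution. Splitting the sum into winning and losing terms and applying Cauchy–Schwarz to each gives

$$\sqrt{2/\pi}=E|W^*|=E\sum_a\hat\sigma_aY^*_a\le\sqrt{\mathrm{score}(\rho)}+10^{-2}.$$

The score of $\rho$ therefore exceeds $0.6$.

For $\sigma\ne0$, round $\rho(\sigma|s)$ down to a multiple $r(\sigma|s)$ of $1/(10|\mathcal Y|)$. Let the outcome equation replace $\sigma$ by $0$ with probability $1-r(\sigma|s)/\rho(\sigma|s)$. This removes mass at most $0.1$, so $r$ is a candidate. Both $\rho$ and $r$ are symmetric under $\sigma\mapsto-\sigma$, so the covariate is a fair sign given $Y=0$ and $(Z,X)$. The modified process thus generates $R_r$.

*Step 4: if the machine does not halt, every $P_r$ is far from the model.* Let $P=P_r$, and let $Q$ be any compatible distribution on $\mathbb R^6$. Extend the labels arbitrarily to values outside the range of the histogram. Superscripts will index the copies, and $S_i$ now denotes the $n$-tuple of settings read from $Z_i$. Let $\bar G$ be the average of $G^1,\dots,G^n$. By Chebyshev's inequality,

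$$P(\bar G\ge1/4)\ge1-16/n.$$

Let $P_i$ and $Q_i$ be the marginals on $(Z_i,X_i)$. By the Lebesgue decomposition and Markov's inequality, there is a set $B_i$ on which $Q_i\le LP_i$, with $P_i(B_i)\ge1-1/L$. Remove from it all settings with $Q(s_i)>LP(s_i)$, which costs at most another $1/L$. With $B=B_1\times B_2$,

$$P\big(B\cap\{\bar G\ge1/4\}\big)\ge1-4/L-16/n\ge1-\eta/2. \tag{14}$$

We bound $E_Q[1_B\bar G^2]$ term by term. The square $(G^j)^2$ does not involve $W$, so it is a function of $(Z,X,U_0)$. On $B$, the distribution of these variables is at most $L^2P_1\otimes P_2\otimes P_{U_0}$. Under $P_1\otimes P_2\otimes P_{U_0}$, the signs are uniform and independent of $S$ and $h(X,U_0)$. Hence

$$E_Q[1_B(G^j)^2]\le L^2. \tag{15}$$

For $j\ne l$, apply Lemma 1 under $Q$, with the covariate $W^jW^l$ and the functions

$$\alpha_{i,(b,b')}=\gamma_i\,1_{B_i}\,\varepsilon^j_{i,b}\,\varepsilon^l_{i,b'},\qquad \gamma_i=\sqrt{\frac{Q(s_i)}{L\,P(s_i)}}.$$

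Let $\mu_i^{s_i}$ be the distribution of $X_i$ given $s_i$ under $P$. Condition (6) holds because $Q_i\le LP_i$ on $B_i$, and because under $P$ these products of signs are orthonormal and independent of $(S_i,X_i)$. Let $p(a,a'|s)$ be the table supplied by the lemma, and put

$$\xi_{a,a'}=V(a|s^j)\,\hat Y^j_a\;V(a'|s^l)\,\hat Y^l_{a'}.$$

These functions satisfy $\sum_{a,a'}\xi_{a,a'}^2\le1$ everywhere. Taking square roots in (7), summing, and using Cauchy–Schwarz, we get

$$\gamma_1\gamma_2\,E_Q[1_BG^jG^l\mid s]\le\sqrt{v(s)},\qquad v(s)=\sum_{a,a'}V(a|s^j)\,p(a,a'|s).$$

For settings of positive $Q$-probability that were retained in $B$,

$$\frac{Q(s)}{\gamma_1\gamma_2}=\prod_i\sqrt{L\,P(s_i)\,Q(s_i)}\le L^2P(s),$$

and the other settings contribute nothing to $E_Q[1_BG^jG^l]$.

Extend $p$ by arbitrary measurements to settings of $Q$-probability zero. It then gives a strategy for $V$: each party places its setting in position $j$, draws the other positions uniformly, and discards its second answer. Thus $\sum_sP(s)v(s)\le1/n^2$, and by Jensen's inequality

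$$E_Q[1_BG^jG^l]\le L^2\sum_sP(s)\sqrt{v(s)}\le L^2/n. \tag{16}$$

Eqs. (15) and (16) give $E_Q[1_B\bar G^2]\le2L^2/n$. By Markov's inequality,

$$Q\big(B\cap\{\bar G\ge1/4\}\big)\le32L^2/n\le\eta/2.$$

Comparing with (14), the distance between $P$ and $Q$ is at least $1-\eta$.

*Step 5: conclusion.* Run the supposed algorithm on all the histograms $P_r$ in parallel. By Steps 3 and 4, it rejects all of them exactly when the machine does not halt. The nonhalting machines would then be recursively enumerable, which is false. □

**Pending questions** The variance table does not exhaust the content of the model, as Theorem 3(a) shows. We leave two questions open.

1. For which boundary tables $p\in C_{qs}\setminus C_q$ is $P_p^{\rm norm}$ compatible, and not merely approximable?
2. Which graphical feature distinguishes the diagrams whose sharp constraints include all Tsirelson bounds?
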